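# Greedy Joint Embedding of Two or More Graphs Needs Exactly d(d+1)/2 Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint embedding of Wang, Arroyo, Vogelstein and Priebe approximates $m$ graphs by linear combinations of shared rank one matrices. Their algorithm selects these matrices one at a time and refits all loadings after each selection. We ask how many greedy dimensions are needed to come within a constant factor of the best $d$-dimensional embedding. For one graph the answer is $d$. We prove that for every $m\ge2$ it is exactly $d(d+1)/2$. That many dimensions suffice for all inputs, with a factor independent of the numbers of vertices and graphs. One fewer is not enough, even for a noiseless pair consisting of a diagonal matrix and a weighted path, because refitting makes the path reappear on unused pairs of vertices until every pair has cost one dimension. The same threshold governs consistent estimation of edge probabilities in the multiple random eigen graphs model.

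## 1 Introduction

A sample of networks on a common vertex set is often summarized by a few shared patterns and a short vector of loadings for each network. Wang *et al.* [1] take the patterns to be rank one symmetric matrices and fit them by least squares. Their algorithm is greedy: it finds the best single pattern for the current residuals, freezes it, and refits all the loadings. For one graph this is the eigendecomposition, which is optimal by the Eckart–Young theorem. For several graphs, they report that greedy and simultaneous optimization perform similarly in experiments, but their statistical theory concerns a single pattern. We ask what replaces the Eckart–Young theorem. *How many greedy dimensions are worth $d$ optimal ones?*

Three lines of work bear on this question. First, successive rank one approximation recovers orthogonally decomposable tensors [2] and is stable near them [3]. Without orthogonality, subtracting a best rank one term can increase the rank [4]; the resulting errors in spiked models are studied in [5]. Second, the algorithm of [1] is a form of simultaneous orthogonal matching pursuit [6]. Its general error bounds depend on the $\ell_1$ norm of the coefficients [7] or, for tensors, on the ambient dimensions [8]. Comparisons with the best $d$-term error are known under restricted isometry [9], which fails here because distinct rank one matrices can be arbitrarily close. Third, there are guarantees for a single tensor factor [10] and for different algorithms, including spectral estimation of a common subspace [11] and sketching with a quadratic number of terms [12]. To our knowledge, the number of greedy dimensions required has not been determined.

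We show that it is $d(d+1)/2$ as soon as there are two graphs. This is the dimension of the space of *all* symmetric matrices on the span of the $d$ optimal vectors. In the worst case, therefore, the algorithm finds the common subspace but gains nothing from the shared rank one structure inside it.

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the results, and Section 5 explains the lower bound on three vertices. Section 6 lists what remains open. Proofs are in Appendix A.

## 2 Setting

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices. A sample of weighted graphs, with loops allowed, is a tuple $\mathbf A=(A_1,\dots,A_m)$ in $\mathcal S_n$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We write $E_{xy}=e_xe_y^T+e_ye_x^T$ for $x\ne y$, and throughout
$$D=d(d+1)/2 .$$

**Definition (Joint embedding error [1]).**
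$$\mathrm{OPT}_d(\mathbf A)=\inf_{\lambda,\ \|h_k\|=1}\ \sum_{i=1}^m\Big\|A_i-\sum_{k=1}^d\lambda_{ik}h_kh_k^T\Big\|^2 .$$

**Definition (Multiple Random Eigen Graphs [1]).** Suppose the matrices $P_i=\sum_{k=1}^d\lambda_{ik}h_kh_k^T$ have entries in $[0,1]$. Under the $d$-dimensional MREG model, the entries $A_i[x,y]$, $x\le y$, are independent Bernoulli variables with means $P_i[x,y]$.

For a vector $h$, let $\mathbf A[h]=(h^TA_ih)_{i=1}^m$. The spectral norm of a tuple is
$$\|\mathbf A\|_\sigma=\max_{\|h\|=1}\|\mathbf A[h]\|=\max_{\|\mu\|=1}\Big\|\sum_i\mu_iA_i\Big\|_{\mathrm{op}}\le\|\mathbf A\| .$$
A tuple is *supported on* a subspace $U\subset\mathbb R^n$ if the ranges of its matrices lie in $U$. We write $\mathcal S(U)$ for the symmetric matrices supported on $U$. If $\mathbf X$ is supported on a subspace of dimension at most $k$, then
$$\langle\mathbf A,\mathbf X\rangle\le k\,\|\mathbf A\|_\sigma\|\mathbf X\| .\tag{1}$$
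Indeed, for an orthonormal basis $(u_a)$ of that subspace, each of the at most $k^2$ vectors $(u_a^TA_iu_b)_i$ has norm at most $\|\mathbf A\|_\sigma$.

## 3 Greedy Joint Embedding

A *state* is a pair $(L,\mathbf R)$, where $L\subset\mathcal S_n$ is a subspace and $\mathbf R$ is a tuple of matrices orthogonal to $L$. A *step* chooses a unit vector $h$, replaces $L$ by $L+\mathbb R\,hh^T$, and projects each residual onto the orthogonal complement of the new subspace. The best rank one fit to $\mathbf R$ is obtained by maximizing $\|\mathbf R[h]\|$.

**Definition (Runs).** Let $0<\tau\le1$. A *$\tau$-run* is a sequence of steps in which each $h$ is a stationary point of $\|\mathbf R[h]\|^2$ on the unit sphere and satisfies $\|\mathbf R[h]\|\ge\tau\|\mathbf R\|_\sigma$. An *exact run* has $\tau=1$, with ties broken arbitrarily. A run stops when $\mathbf R=0$, after which the state is kept fixed.

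A run on $\mathbf A$ starts from $(\{0\},\mathbf A)$. This is Algorithm 1 of [1], and $\tau<1$ allows its inner loop to miss the global optimum. We write $(L_k,\mathbf R_k)$ for the state after $k$ steps and $\Pi_k$ for the orthogonal projection onto $L_k$. The fitted graphs are $\Pi_k\mathbf A$.

Stationarity means that, with $\mu=\mathbf R[h]/\|\mathbf R[h]\|$,
$$\sum_i\mu_iR_i\,h=\|\mathbf R[h]\|\,h .\tag{2}$$
In an exact run, this eigenvalue of $\sum_i\mu_iR_i$ has largest modulus. Since $\mathbf R\perp L$ and $\mathbf R[h]\ne0$, every step increases $\dim L$ by one, as observed in [1, Theorem 3.1].

## 4 Theoretical Results

The first theorem says that two graphs with an exact $d$-dimensional embedding can force the longest possible run.

**Theorem 4.1.** *For every $d$ there are a positive diagonal matrix $P_1\in\mathcal S_d$ and a positively weighted path $P_2\in\mathcal S_d$ such that $\mathrm{OPT}_d(P_1,P_2)=0$ and every exact run on $(P_1,P_2)$ takes $D$ steps. For every $m\ge2$, the same conclusion holds for the probability matrices of a nonempty open set of $d$-dimensional MREG models on $d$ vertices.*

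This does not follow from a slow rate of convergence. For two $d\times d$ matrices we have $\|\mathbf R\|_\sigma^2\ge\|\mathbf R\|^2/(2d)$, so $O(d)$ steps halve the residual. The obstruction is that the residual keeps being renewed at finer scales.

The second theorem shows that $D$ steps always suffice. Without noise this is a dimension count. With noise the selected vectors leave the signal subspace, and the issue is to control how far they go.

**Theorem 4.2.** *Let $C_0=(16d^2/\tau)^{2D+1}$. The following hold for all $n$ and $m$, every tuple $\mathbf A$, every $\tau$-run on $\mathbf A$, and every $K\ge D$.*

*(a) If $\mathbf P$ is supported on a $d$-dimensional subspace, then*
$$\|\Pi_K\mathbf A-\mathbf P\|\le(K+C_0)\,\|\mathbf A-\mathbf P\|_\sigma .$$

*(b) With $C_1=(4d^2C_0/\tau)^2$,*
$$\|\mathbf A-\Pi_K\mathbf A\|^2\le\Big(1+\frac{C_1}{K-D+1}\Big)\mathrm{OPT}_d(\mathbf A).$$

No orthogonality, eigenvalue gap or bound on the loadings is assumed, and the infimum defining $\mathrm{OPT}_d$ need not be attained. Together with the Eckart–Young theorem, these results answer our question.

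**Corollary 4.3.** *Fix $d$ and $m$. Consider the least $K$ for which there is a constant $C$ such that $\|\mathbf A-\Pi_K\mathbf A\|^2\le C\cdot\mathrm{OPT}_d(\mathbf A)$ for all exact runs on all samples of $m$ weighted graphs. It equals $d$ if $m=1$ and $d(d+1)/2$ if $m\ge2$.*

A constant factor does not require solving the rank one problem globally.

**Proposition 4.4.** *At each step, take a unit vector $\mu$ maximizing $\|\sum_i\mu_iR_i\|$, which is a singular vector computation, and initialize $h$ at an eigenvector of $\sum_i\mu_iR_i$ whose eigenvalue has largest modulus. If the inner loop reaches a stationary point without decreasing $\|\mathbf R[h]\|$, then $\|\mathbf A-\Pi_D\mathbf A\|^2\le C\cdot\mathrm{OPT}_d(\mathbf A)$, where $C$ depends only on $d$.*

The threshold persists for unweighted random graphs.

**Theorem 4.5.** *(a) Under any $d$-dimensional MREG model, a $\tau$-run with $K\ge D$ satisfies*
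$$\mathbb E\,\frac{\|\Pi_K\mathbf A-\mathbf P\|^2}{mn^2}\le C\Big(\frac1{mn}+\frac1{n^2}\Big),$$
*where $C$ depends only on $d$, $K$ and $\tau$.*

*(b) For every $d$ and $m\ge2$, there are $c>0$ and $m$ block probability matrices with the following property. The stochastic block model with $d$ equal blocks shared by all graphs is a $d$-dimensional MREG model, and with probability tending to one as $n\to\infty$, every exact run has $\|\Pi_K\mathbf A-\mathbf P\|^2\ge c\,mn^2$ for all $K<D$.*

Thus, running the algorithm to the true dimension $d\ge2$ can be inconsistent even when the graphs are large and dense.

The constant $C_0$ is very large. The last theorem shows that no polynomial can replace it in Theorem 4.2(a). A comparable exponential loss is known for greedy reduced bases [13].

**Theorem 4.6.** *Let $d=6p$ with $p\ge2$. There are tuples $\mathbf A\ne\mathbf P$, with $\mathbf P$ supported on a $d$-dimensional subspace, such that every exact run has $\|\Pi_D\mathbf A-\mathbf P\|\ge2^{p-1}\|\mathbf A-\mathbf P\|_\sigma$.*

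## 5 Example: A Path on Three Vertices

Take vertices $0,1,2$. A dominant diagonal graph uses three steps to put all diagonal matrices into $L$. Let the second graph be $E_{01}+\rho E_{12}$ with $\rho$ small, and use coordinates in the basis $(E_{01},E_{12},E_{02})$.

The next vector is proportional to $(1,\pm\gamma,\rho)$, where $\gamma=\sqrt{1+\rho^2}$. Take the plus sign. The off-diagonal part of its outer product is proportional to $(1,\rho,\rho/\gamma)$, and the residual evolves as
$$(1,\rho,0)\ \longrightarrow\ (\rho^2,0,-\rho)+O(\rho^3)\ \longrightarrow\ (0,\pm\rho^2,0)+O(\rho^3)\ \longrightarrow\ 0 .$$
Fitting a dominant edge exchanges the roles of its endpoints in the rest of the graph, so the weight on $\{1,2\}$ moves to $\{0,2\}$. Refitting also leaves a weight $\rho^2$ on the pair $\{0,1\}$ that was just used. The next exchange carries that weight to the unused pair $\{1,2\}$. Six steps are needed in all.

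On a longer path, the same mechanism uses every pair at the first vertex and leaves a new path on the remaining vertices. This is the basis of our induction.

## 6 Conclusion

Greedy joint embedding is within a constant factor of the best $d$-dimensional embedding after $d(d+1)/2$ steps, and for two or more graphs no smaller number works. Our lower bound uses widely separated weights, so it does not contradict the good empirical behavior reported in [1]. We prove it on an open set of models and do not know whether it holds for almost every model. We also do not know the growth of the best constant in Theorem 4.2(a), which for exact runs with $K=D$ lies between $e^{\Omega(d)}$ and $e^{O(d^2\log d)}$.

## Appendix A

### Two lemmas on exact runs

Regard $\mathcal S_r$ as the top left corner of $\mathcal S_n$, and let $\mathcal D_r$ be its diagonal matrices. With $m$ fixed, say that states $(L^\nu,\mathbf R^\nu)$, possibly with growing $n$, *converge* to a state $(L,\mathbf R)$ in $\mathcal S_r$ if

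- a basis of $L^\nu$ converges to a basis of $L$;
- the matrices in $L^\nu$ have uniformly bounded rank;
- $\|\mathbf R^\nu-\mathbf R\|_\sigma\to0$.

**Lemma A.1.** *Suppose the states converge and $\mathbf R\ne0$. Perform any exact step from each of them. Along a subsequence, the resulting states converge to the result of an exact step from $(L,\mathbf R)$. Consequently, if every exact run from $(L,\mathbf R)$ takes at least $k$ steps, so does every exact run from $(L^\nu,\mathbf R^\nu)$ for large $\nu$.*

*Proof.* The chosen vectors satisfy $\|\mathbf R[h^\nu]\|\to\|\mathbf R\|_\sigma>0$. Since $\mathbf R[h]$ is homogeneous and depends only on the first $r$ coordinates, the part of $h^\nu$ outside these coordinates tends to zero in norm. A subsequence therefore converges to a maximizer $h$ for $\mathbf R$.

As $hh^T\notin L$, the normalized component $q^\nu$ of $h^\nu h^{\nu T}$ orthogonal to $L^\nu$ converges to the corresponding matrix $q$. The new residuals are $R_i^\nu-\langle R_i^\nu,q^\nu\rangle q^\nu$. They converge by (1), because $q^\nu$ has bounded rank. For the last assertion, apply this repeatedly to a supposed sequence of shorter runs. ∎

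**Lemma A.2.** *Let $G=\operatorname{diag}(r,r-1,\dots,1,0,\dots,0)$, and let $B_2,\dots,B_m$ be fixed with zero diagonal. As $T\to\infty$, the state after $r$ exact steps on $(TG,B_2,\dots,B_m)$ converges to $(\mathcal D_r,(0,B_2,\dots,B_m))$.*

*Proof.* Suppose that after $k$ steps $\Pi_k$ is within $O(T^{-2})$ of the projection onto $\mathcal D_k$. The first residual is then $TG_k+O(T^{-1})$, where $G_k$ is $G$ with its first $k$ diagonal entries set to zero. The other residuals are $O(1)$.

If $k<r$, then $\mu_i=O(T^{-1})$ for $i\ge2$ in (2). So the next vector is a leading eigenvector of $G_k+O(T^{-2})$ and equals $\pm e_{k+1}+O(T^{-2})$. This continues the induction, and the case $k=r$ is the claim. ∎

### Proof of Theorem 4.1

We consider a single matrix on vertices $0,\dots,p$, starting from the space $\mathcal D$ of all diagonal matrices. The key lemma says that one path can be made to turn into any prescribed shorter path.

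**Lemma A.3.** *Fix $p\ge2$ and $c_2,\dots,c_p>0$. Put $a_p=t$ and $a_{j-1}=a_j^2/c_j$ for $j=p,\dots,2$, and let $B=\sum_{j=1}^pa_jE_{j-1,j}$. As $t\to\infty$, every exact run from $(\mathcal D,B)$ satisfies*
$$L_p\to\mathcal D+\operatorname{span}(E_{01},\dots,E_{0p}),\qquad R_p=\sum_{l=2}^p\pm c_lE_{l-1,l}+o(1).$$
*The signs may depend on the run and on $t$.*

*Proof.* Set $c_1=c_{p+1}=a_{p+1}=0$ and omit terms with zero coefficient. For $1\le j\le p$ we have $a_j\to\infty$, $a_{j+1}=o(a_j)$ and $a_{j+1}^2/a_j=c_{j+1}$.

We prove by induction that before step $j$,
$$R_{j-1}=sE_{0j}+bE_{0,j-1}+\sum_{l=j+1}^pa_lE_{l-1,l}+\sum_{l=2}^{j-1}\pm c_lE_{l-1,l}+o(1),\tag{3}$$
where $s=\pm a_j$ and $b=\pm c_j$. We also prove that $L_{j-1}$ is spanned by $\mathcal D$ and matrices $Y_1,\dots,Y_{j-1}$ with zero diagonal satisfying
$$Y_k=E_{0k}+O(1/a_{k+1}).\tag{4}$$
Both statements hold for $j=1$.

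*The selected vector.* Put $\rho=a_{j+1}/s$, $\eta=b/s$ and $\gamma=\sqrt{1+\rho^2}$. Then $\rho^2$ and $\eta$ are $O(1/a_j)$. For $\epsilon=\pm1$, let
$$z=e_0+\epsilon\gamma e_j+\rho e_{j+1}+\epsilon\eta e_{j-1}.$$
Direct multiplication gives
$$(E_{0j}+\rho E_{j,j+1}+\eta E_{0,j-1})z=\epsilon\gamma z+\epsilon\eta^2e_0+(1-\gamma)\eta e_{j-1}=\epsilon\gamma z+o(1/a_j).$$
Only two other displayed terms of (3) can act nontrivially on $z$. The edge $\{j+1,j+2\}$ contributes a vector of norm $a_{j+2}|\rho|=c_{j+1}a_{j+2}/a_{j+1}=o(1)$. The edge $\{j-2,j-1\}$ contributes $O(|\eta|)=o(1)$. Hence
$$(R_{j-1}/s)\,z=\epsilon\gamma z+o(1/a_j).$$
Now $R_{j-1}/s\to E_{0j}$, whose eigenvalues $\pm1$ are simple and whose other eigenvalues vanish. So the selected vector is proportional to $z+o(1/a_j)$ for one value of $\epsilon$.

*The new matrix.* Multiply the outer product of $z+o(1/a_j)$ by $\epsilon/\gamma$ and delete its diagonal. Since $\rho^3$ and $\rho\eta$ are $o(1/a_j)$, the result is
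$$Y_j=E_{0j}+\rho E_{j,j+1}+\epsilon\rho E_{0,j+1}+\eta E_{0,j-1}+\epsilon\eta E_{j-1,j}+o(1/a_j).$$
For $j<p$ this gives (4), because $|\rho|=c_{j+1}/a_{j+1}$. For $j=p$ it gives $Y_p\to E_{0p}$. Moreover, $R_{j-1}-sY_j=V+o(1)$, where
$$V=-\epsilon a_{j+1}E_{0,j+1}+\sum_{l=j+2}^pa_lE_{l-1,l}+\sum_{l=2}^{j}\pm c_lE_{l-1,l}.$$

*The refit.* Since $Y_j\in L_j$, we have $R_j=V-\Pi_jV+o(1)$. The matrix $V$ is orthogonal to $\mathcal D$ and to $E_{01},\dots,E_{0j}$, and $\|V\|=o(a_j)$. For $k<j$ we have $a_{k+1}\ge a_j$, so (4) gives $\langle V,Y_k\rangle=o(1)$. For $k=j$,
$$\langle V,Y_j\rangle=-2a_{j+1}\rho+o(1)=\pm2c_{j+1}+o(1).$$
The Gram matrix of $Y_1,\dots,Y_j$ tends to $2I$. Therefore $\Pi_jV=\pm c_{j+1}E_{0j}+o(1)$. This proves (3) for $j+1$ when $j<p$, and proves the lemma when $j=p$. ∎

We now show by induction on $p$ that there is a positively weighted path $B$ on $p+1$ vertices such that every exact run from $(\mathcal D,B)$ takes at least $\binom{p+1}2$ steps. For $p=1$, take a single edge.

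For $p\ge2$, let $c_2,\dots,c_p$ be the weights already found on the vertices $1,\dots,p$. Every signing of this path has the same property, because conjugation by a diagonal sign matrix removes the signs and preserves $\mathcal D$. Consider any of the finitely many limit states in Lemma A.3. Its subspace contains all matrices with entries only in row and column $0$, and its residual is supported on the vertices $1,\dots,p$. Its exact runs are therefore those of a signed copy of the shorter path, and take at least $\binom p2$ steps. By Lemma A.1, for large $t$ every exact run from $(\mathcal D,B)$ takes at least $p+\binom p2=\binom{p+1}2$ steps.

The theorem is trivial for $d=1$. For $d\ge2$, take $p=d-1$ and $G=\operatorname{diag}(d,\dots,1)$. By Lemmas A.2 and A.1, for large $T$ every exact run on $(TG,B)$ takes at least $d+\binom d2=D$ steps. It cannot take more, since $\dim\mathcal S_d=D$.

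Write $G^{-1/2}BG^{-1/2}=\sum_k\beta_kv_kv_k^T$ with $(v_k)$ an orthonormal basis, and put $w_k=G^{1/2}v_k$. Then $G=\sum_kw_kw_k^T$ and $B=\sum_k\beta_kw_kw_k^T$, so $\mathrm{OPT}_d(TG,B)=0$.

Finally, append $m-2$ zero matrices. By Lemma A.1, the property of needing $D$ steps is open. Add a small positive constant to every entry of the first two matrices, and replace the others by small positive multiples of the first. The first matrix remains positive definite, so the preceding diagonalization still applies. After rescaling, all entries lie in $(0,1)$. This is an interior point of the MREG parameter space, and openness completes the proof. ∎

### Proof of Theorem 4.2

*(a)* Let $U$ be the supporting subspace and $Q$ the orthogonal projection onto $U^\perp$. Put
$$\mathbf W=\mathbf A-\mathbf P,\quad\varepsilon=\|\mathbf W\|_\sigma,\quad N=d+D\le2d^2,\quad M=4N/\tau .$$
Let $\mathbf Z_k=(I-\Pi_k)\mathbf P$ and $z_k=\|\mathbf Z_k\|$, a nonincreasing sequence. We claim that
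$$z_D\le(2M)^{2D+1}\varepsilon\le C_0\varepsilon.\tag{5}$$
By (1), $\|\Pi_k\mathbf W\|\le k\varepsilon$. Since $\Pi_K\mathbf A-\mathbf P=\Pi_K\mathbf W-\mathbf Z_K$, the claim implies (a).

Suppose the first inequality in (5) fails. Then for $k<D$,
$$\|\mathbf R_k-\mathbf Z_k\|_\sigma=\|\mathbf W-\Pi_k\mathbf W\|_\sigma\le N\varepsilon\le z_k/M .$$
The tuple $\mathbf Z_k$ is supported on a subspace of dimension at most $N$, so $\|\mathbf Z_k\|_\sigma\ge z_k/N$ by (1). Thus $\|\mathbf R_k\|_\sigma\ge3z_k/(4N)>0$, and the run has not stopped. Its next vector $h$ satisfies
$$\|\mathbf R_k[h]\|\ge3z_k/M,\qquad\|\mathbf Z_k[h]\|\ge2z_k/M .\tag{6}$$

We measure the departure from $U$ by
$$b_k=\|Q\mathbf Z_k\|,\qquad\theta_k=\max_{X\in L_k,\ \|X\|\le1}\|QX\|,\qquad y_k=b_k+z_k\theta_k+N\varepsilon .$$
Initially $y_0=N\varepsilon$. Applying $Q$ to (2) and using (6) gives
$$z_k\|Qh\|\le M(b_k+N\varepsilon).$$
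Let $g=(I-\Pi_k)hh^T$ and $q=g/\|g\|$. Since $\mathbf Z_k\perp L_k$, we have $\|\mathbf Z_k[h]\|\le z_k\|g\|$, so $\|g\|\ge1/M$ by (6). It follows that
$$z_k\|Qq\|\le Mz_k\big(\|Qh\|+\theta_k\big)\le M^2y_k .$$
The step adds the direction $q$ to $L_k$ and subtracts $\langle Z_{k,i},q\rangle q$ from each $Z_{k,i}$. Hence
$$\theta_{k+1}\le\theta_k+\|Qq\|,\qquad b_{k+1}\le b_k+z_k\|Qq\|,\qquad y_{k+1}\le(1+2M^2)y_k .$$

Every symmetric $X$ is within $\sqrt2\|QX\|$ of $\mathcal S(U)$. So every unit vector of $L_D$ is within $\sqrt2\theta_D$ of $\mathcal S(U)$. These two spaces have the same dimension $D$. By the symmetry of principal angles, every unit vector of $\mathcal S(U)$ is also within $\sqrt2\theta_D$ of $L_D$.

Split $\mathbf Z_D$ into its projection onto $\mathcal S(U)$, of norm at most $z_D$, and a remainder of norm at most $\sqrt2b_D$. Since $\mathbf Z_D\perp L_D$,
$$z_D=\|(I-\Pi_D)\mathbf Z_D\|\le\sqrt2(\theta_Dz_D+b_D)\le\sqrt2N(1+2M^2)^D\varepsilon\le(2M)^{2D+1}\varepsilon .$$
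This contradiction proves (5).

*(b)* If $n<d$, the run stops within $D$ steps. Otherwise let $\mathbf P$ be any competitor in the definition of $\mathrm{OPT}_d$, and keep the notation above. We follow the recursion for orthogonal greedy algorithms in [7], starting at step $D$ and using (5) in place of an $\ell_1$ bound. Put
$$\Delta_k=\|\mathbf R_k\|^2-\|\mathbf W\|^2,\qquad\beta=C_1\|\mathbf W\|^2 .$$
By (5), $\|\mathbf R_D\|\le(C_0+1)\|\mathbf W\|$, so $\Delta_D\le\beta$. For $k\ge D$, (1) and the orthogonality $\mathbf R_k\perp L_k$ give
$$N\|\mathbf R_k\|_\sigma z_D\ge\langle\mathbf R_k,\mathbf Z_D\rangle=\langle\mathbf R_k,\mathbf A-\mathbf W\rangle\ge\|\mathbf R_k\|^2-\|\mathbf R_k\|\|\mathbf W\|\ge\Delta_k/2 .$$
Each step reduces $\|\mathbf R_k\|^2$ by at least $\tau^2\|\mathbf R_k\|_\sigma^2$. So $\Delta_k$ is nonincreasing, and $\Delta_{k+1}\le\Delta_k-\Delta_k^2/\beta$ whenever $\Delta_k>0$. While the terms are positive, $1/\Delta_k$ therefore grows by at least $1/\beta$ per step. Thus $\Delta_K\le\beta/(K-D+1)$. Take the infimum over $\mathbf P$. ∎

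### Proof of Proposition 4.4

As above, assume $n\ge d$, let $\mathbf P$ be any competitor, and put $w=\|\mathbf W\|$. Then $\|\mathbf R_k-\mathbf Z_k\|\le w$, so it suffices to bound $z_D$ by a constant times $w$. Suppose $z_D>6N^{3/2}w$.

For $k<D$, the matrices of $\mathbf Z_k$ span a space of dimension at most $N^2$. So the chosen $\mu$ has $\|\sum_i\mu_iR_{k,i}\|\ge z_k/N-w$. The matrix $\sum_i\mu_iZ_{k,i}$ has rank at most $N$, which gives
$$\Big\|\sum_i\mu_iR_{k,i}\Big\|_{\mathrm{op}}\ge\frac{z_k}{N^{3/2}}-3w\ge\frac{z_k}{2N^{3/2}}\ge\frac{\|\mathbf R_k\|_\sigma}{4N^{3/2}} .$$
The first $D$ steps thus form a $\tau$-run with $\tau=1/(4N^{3/2})$, and (5) applies. ∎

### Proof of Theorem 4.5

For fixed unit vectors $h$ and $\mu$, Hoeffding's inequality gives $\mathbb P(|\langle\mu,\mathbf W[h]\rangle|>x)\le2e^{-x^2}$. Take a $1/4$-net of size at most $9^n$ for $h$ and a $1/2$-net of size at most $5^m$ for $\mu$. Then
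$$\mathbb P(\|\mathbf W\|_\sigma>4x)\le2\cdot9^n5^me^{-x^2}.$$
Hence $\mathbb E\|\mathbf W\|_\sigma^2=O(n+m)$, and (a) follows from Theorem 4.2(a).

For (b), use the probability matrices $\mathbf B$ of Theorem 4.1 as block matrices, with blocks of size $\ell=n/d$. The resulting model is a $d$-dimensional MREG. After an orthogonal change of basis, $\mathbf P/\ell$ is $\mathbf B$ padded with zeros.

There is $\delta>0$ such that $\|\mathbf W\|_\sigma\le\delta\ell$ implies $\|(I-\Pi_{D-1})\mathbf P\|\ge\delta\ell$ for every exact run. Otherwise Lemma A.1 would produce an exact run on $\mathbf B$ that stops within $D-1$ steps. The hypothesis $\|\mathbf W\|_\sigma\le\delta\ell$ holds with probability tending to one. For $K<D$ the fitted graphs lie in $L_{D-1}$, so their distance from $\mathbf P$ is then at least $\delta\ell$. ∎

### Proof of Theorem 4.6

We need a first-order description of a step with one dominant matrix. Dimensions are fixed and $t\to\infty$. The distance between subspaces is that between their orthogonal projections.

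**Lemma A.4.** *Fix a subspace $L$ and a nonzero matrix $X\perp L$ whose eigenvalues of largest modulus are simple. Suppose there is $\kappa$ such that $X-\kappa\alpha uu^T\in L$ for each such eigenvalue $\alpha$ with unit eigenvector $u$. Let $s'\ge1$ and $s=ts'^2$. Suppose the current subspace is within $O(1/(ts))$ of $L$, and*
$$R_i=sX+S_i+O(1/t),\qquad R_j=S_j+O(1/t)\quad(j\ne i),$$
*where $\|\mathbf S\|=O(s')$ and $XS_iu=0$ for each such $u$.*

*After an exact step, the subspace is within $O(1/(ts'))$ of $L'=L+\mathbb RX$. Up to $O(1/t)$, the new residuals are the projections onto $L'^\perp$ of $S_j$ for $j\ne i$, and of $S_i-\kappa(uu^TS_i+S_iuu^T)$ for one such $u$.*

*Proof.* In (2) we have $\mu_j=O(s'/s)$ for $j\ne i$, and $(s'/s)^2=1/(ts)$. So $h$ is a leading eigenvector of $X+S_i/s+O(1/(ts))$. Perturbation of a simple eigenvalue gives
$$\pm h=u+\frac{S_iu}{\alpha s}+O\Big(\frac1{ts}\Big).$$
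This proves the claim about the subspace. It also gives
$$R_i-\kappa\alpha s\,hh^T=s(X-\kappa\alpha uu^T)+S_i-\kappa(uu^TS_i+S_iuu^T)+O(1/t).$$
The first term on the right is within $O(1/t)$ of the old subspace. The other terms, and all $S_j$, have size $O(s')$, so replacing the new subspace by $L'$ changes their projections by $O(1/t)$. ∎

Take $n=d+1$, $U=\mathbb R^d$ and $e=e_n$. Divide the first $d$ vertices into blocks $V_1,\dots,V_p$ of size six, with normalized indicator vectors $f_1,\dots,f_p$. For $j<p$, let $X_j$ be the adjacency matrix of a connected $a_j$-regular bipartite graph between $V_j$ and $V_{j+1}$, where $a_j$ alternates between $2$ and $3$.

List as $F_1,\dots,F_r$ the matrices $E_{xy}$, $x<y\le d$, whose pairs are not edges of any $X_j$. Let $L^*$ be the span of $\mathcal D_d$, the $F_k$ and the $X_j$. Put $s_{r+p}=t$ and $s_k=ts_{k+1}^2$ for $k<r+p$. The tuple $\mathbf P$ consists of

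- the matrix $TG$ of Lemma A.2, of rank $d$;
- the matrices $s_kF_k$, for $k\le r$;
- one distinguished matrix $\sum_{j<p}s_{r+j}X_j$;
- the matrices $tY$, for $Y$ in a fixed basis of $\mathcal S(U)\cap(L^*)^\perp$.

Obtain $\mathbf A$ by adding $f_1e^T+ef_1^T$ to the distinguished matrix. Thus $\|\mathbf A-\mathbf P\|_\sigma=1$.

By Lemma A.2, we can choose $T=T(t)$ so large that the error hypotheses of Lemma A.4 hold after $d$ steps. Applying that lemma with $\kappa=2$ removes the matrices $s_kF_k$ in order and leaves the others unchanged up to $O(1/t)$.

Next we apply it to the distinguished matrix for $j=1,\dots,p-1$. Inductively, its leading term is a fixed nonzero multiple of $s_{r+j}X_j$, the later terms are unchanged, and its noise term is $ve^T+ev^T$ with $v$ bounded and in the span of $f_1,\dots,f_j$. The relevant eigenvectors are $u=(f_j\pm f_{j+1})/\sqrt2$, with $X_ju=\pm a_ju$. Modulo $\mathcal D_d$ and the $F_k$ we have $uu^T\equiv\pm X_j/12$, so $\kappa=12/a_j$. Also $S_iu\in\operatorname{span}(f_{j+2},e)$, with $f_{p+1}=0$, so $X_jS_iu=0$.

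The update in Lemma A.4 has two effects. It multiplies the coefficient of $X_{j+1}$, if present, by $1-a_{j+1}/a_j\ne0$. It also replaces $v$ by $v'=v-\kappa\langle v,u\rangle u$, so
$$|\langle v',f_{j+1}\rangle|=\frac6{a_j}|\langle v,f_j\rangle|\ge2|\langle v,f_j\rangle| .$$
After these steps the subspace tends to $L^*$, and the distinguished residual is $ve^T+ev^T+O(1/t)$ with $|\langle v,f_p\rangle|\ge2^{p-1}$.

Divide all residuals by $t$. The state then converges to one whose nonzero residuals are the matrices $Y$. Every exact run from this limit stays in $\mathcal S(U)$ and stops precisely when its subspace is $\mathcal S(U)$. By Lemma A.1, $L_D\to\mathcal S(U)$. Since $ve^T+ev^T\perp\mathcal S(U)$, the unscaled distinguished residual at step $D$ is still $ve^T+ev^T+o(1)$. The estimation error in that graph is therefore $(f_1-v)e^T+e(f_1-v)^T+o(1)$, whose norm exceeds $2^{p-1}$ for large $t$. ∎
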